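\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{note}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bK}{\bm{K}}

\title{The Directional Bias of Stochastic Gradient Descent Has a Sharp Threshold in Kernel Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Stochastic Gradient Descent (SGD) with a moderate step-size acquires a directional bias in kernel regression.
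Luo, Huo and Mei showed that the error aligns with the top eigenvector of the Gram matrix when that matrix is very close to a diagonal one with a separated largest entry.
We show that the direction selected by this mechanism is the longest row of the matrix, and that the selection has a threshold.
Let $\delta$ be the gap between the two largest squared row norms, and let $D$ be the sum of the squared off-diagonal entries of the longest row.
For every connected Gram matrix, the long-run mean-square alignment with this row is at least $1-2D/\delta$ at the largest moderate step-size.
The bound is sharp: for nearly diagonal matrices with a spread-out longest row and other rows of equal length, the squared cosine converges in probability to $(1-2D/\delta)_+$.
Without diagonal dominance, we obtain the exact mean-square threshold, alignment and estimation error from two spectral measures.
For random data the threshold lies strictly below the one at which an outlier eigenvector appears.
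In between, SGD has a directional bias although its error is asymptotically orthogonal to every eigenvector.
\end{abstract}

\section{Introduction}
Stochastic Gradient Descent (SGD) is the standard way to fit models that can interpolate their training data.
When it is stopped early, the quality of its output depends on the direction of the remaining error as well as on the training loss.
A preference of the algorithm for some of these directions is called a directional bias.

This paper concerns the directional bias in kernel regression.
Luo, Huo and Mei \cite{luo} consider a Gram matrix with diagonal entries $\lambda_1\ge\dots\ge\lambda_n$ and off-diagonal entries bounded by $\tau$.
They choose a step-size that is unstable for the first example and stable for all the others, and they show that the error aligns with the top eigenvector.
Their theorem needs $\lambda_1^2-\lambda_2^2\gtrsim\sqrt n\,\tau$ and a small $n\tau$.
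Under such conditions the top eigenvector, the first row of the matrix and the first coordinate vector nearly coincide.
We ask \emph{how much one example has to stand out for SGD to select it, and whether SGD follows the example or the eigenvector once the two differ}.

Earlier results on directional bias fall into two groups.
The first treats small step-sizes or the mean of the error, and finds a bias towards the smallest eigenvalue \cite{steinerberger,alpay}.
The second treats moderate step-sizes.
It starts with Wu, Zou, Braverman and Gu \cite{wu}, who study linear regression with sampling without replacement, in dimension $d\ge\mathrm{poly}(n)$ and with a gap of order $n/\sqrt d$.
The kernel result \cite{luo} belongs to this group and is the closest to ours.
Both papers give sufficient conditions only.
Alignment under additive gradient noise, which is a different mechanism, is studied in \cite{deng}.

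We also draw on the stability theory of SGD.
The second-moment operator used below appears in \cite{maying,mulayoff}, and reductions of it to an $n\times n$ matrix or to a scalar renewal equation appear in \cite{agarwala,paquette}.
In particular, the equation $\beta_\sigma(z)=1$ below is the rate equation of \cite{paquette} for statistically identical examples.
Those works determine stability and convergence rates, whereas we study the competition between one example and all the rest.

\textbf{Our contributions} are the following.
First, we prove a lower bound on the alignment that holds for every connected Gram matrix (Theorem \ref{thm:1}).
It reduces the sufficient gap from the order $\sqrt n\,\tau$ to $2n\tau^2$, and it does not require $n\tau$ to be small.
Second, we show that this bound is attained, with its constant, and that the alignment vanishes below the threshold (Theorem \ref{thm:2}).
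This result holds in probability.
Third, we find the threshold, the alignment and the estimation error in mean square for matrices that are far from diagonal (Theorems \ref{thm:3} and \ref{thm:4}).
To our knowledge, no threshold or limiting value for this alignment was known.

The transition has the form of the error threshold of population genetics \cite{eigen,kingman}, at which mutation disperses the fittest type faster than selection concentrates it.
It differs from the transition of Baik, Ben Arous and P\'ech\'e \cite{bbp} for the top eigenvector.
For $n$ random unit vectors in dimension $d\gg n\log n$, SGD selects an example once its squared norm is raised by $n/d$, while the outlier eigenvector needs $\sqrt{n/d}$.

\textbf{Organization}.
Section \ref{sec:2} sets up the problem and the assumptions, and Section \ref{sec:3} states the theorems.
Section \ref{sec:4} applies them to random data, and Section \ref{sec:5} discusses implications and limitations.
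All proofs are in the appendix.

\section{Problem Formulation}\label{sec:2}
We recall the model in Subsection \ref{sec:2.1} and the algorithm in Subsection \ref{sec:2.2}.
Subsection \ref{sec:2.3} describes the two asymptotic regimes.

\subsection{Kernel Regression}\label{sec:2.1}
The data are $(\bm x_i,y_i)_{i=1}^n$ with $n\ge3$, and the Gram matrix $K=(K(\bm x_i,\bm x_j))_{i,j}$ is positive definite.
The function $f=\sum_i\alpha_iK(\bm x_i,\cdot)$ has training loss $\frac1{2n}\|K\bm\alpha-\bm y\|^2$, which vanishes at $\hat{\bm\alpha}=K^{-1}\bm y$.
We study the error $\bb=\bm\alpha-\hat{\bm\alpha}$.
Let $\bK_i$ be the $i$th row of $K$, written as a column, and put
\[
\lambda_i=K_{ii},\qquad D_i=\sum_{j\ne i}K_{ij}^2,\qquad \ell_i=\|\bK_i\|^2=\lambda_i^2+D_i .
\]
From now on the examples are ordered so that $\ell_1\ge\dots\ge\ell_n$, and we write
\[
D=D_1,\qquad \delta=\ell_1-\ell_2 .
\]
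We call $K$ \emph{connected} if no permutation of the examples makes it block diagonal.

\subsection{One step SGD update}\label{sec:2.2}
With independent uniform indices $i_t$ and step-size $\eta$, SGD acts on the error by
\[
\bb_{t+1}=M_{i_t}\bb_t,\qquad M_i=I-\eta\bK_i\bK_i^T .
\]
The starting error $\bb_0\ne0$ is independent of the indices and has a finite second moment.
We call $\eta$ \emph{moderate} if
\[
2/\ell_1<\eta\le 2/\ell_2 ,
\]
that is, if $M_1$ expands and no other $M_i$ does.
This is the first stage of the scheme in \cite{luo}, without its safety margins.

Along a trajectory we measure the bias by $\cos^2(\bb_t,\bK_1)$.
In mean square we use
\[
A=\lim_{t\to\infty}\frac{E(\bK_1^T\bb_t)^2}{\ell_1E\|\bb_t\|^2},\qquad
\pi_1=\lim_{t\to\infty}\frac{E(\bK_1^T\bb_t)^2}{E\|K\bb_t\|^2}.
\]
Thus $A$ is the alignment with the longest row, and $\pi_1$ is the share of the expected training loss carried by the first example.
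If $K$ is connected and $\eta\ell_n<n$, these limits exist and do not depend on $\bb_0$ (Lemma \ref{lem:pf}).

\subsection{Assumptions and Notations}\label{sec:2.3}
Theorem \ref{thm:1} is non-asymptotic.
The other theorems concern a sequence of problems with $n\to\infty$, in one of two regimes.

\begin{assumption}[Nearly diagonal Gram matrix]\label{ass:1}
We have $D>0$,
\[
\varepsilon:=\|K-I\|_2\to0,\qquad \kappa:=\max_{j\ge2}K_{1j}^2/D\to0,
\]
and there are constants $0\le\xi_-\le\xi_+$ such that, uniformly in $j\ge 2$,
\[
\xi_--o(1)\le(\ell_1-\ell_j)/D\le\xi_++o(1).
\]
\end{assumption}

\begin{assumption}[One example against a homogeneous bulk]\label{ass:2}
The matrices $K$ are connected, their norms are bounded, and their smallest eigenvalues converge to some $\gamma_->0$.
There are probability measures $\nu$ and $\sigma$ such that, for each $k\ge1$,
\[
(K^k)_{11}\to\int\gamma^k\,d\nu,\qquad
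\max_{j\ge2}\Big|(K^k)_{jj}-\int\gamma^k\,d\sigma\Big|\to0,\qquad
\max_{j\ge2}|(K^k)_{1j}|\to0 .
\]
\end{assumption}

\begin{note}
Both assumptions ask that the correlation of the first example be spread over many others.
Assumption \ref{ass:2} involves no diagonal dominance.
Section \ref{sec:4} verifies both assumptions for random data.
\end{note}

\textbf{Notations}.
The eigenvalues of $K$ are $\gamma_1\ge\dots\ge\gamma_n$, and $\be_i$ is the $i$th coordinate vector.
We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $x_+=\max(x,0)$, and $o_P(1)$ for a term that tends to zero in probability.
Inside integrals, $g=\eta\gamma^2$ and $g'=\eta\gamma'^2$.
A start is \emph{generic} if $\bb_0$ is centered Gaussian and its covariance has a bounded condition number.
An example is $\bm\alpha_0=0$ with the Gaussian process prior $\bm y\sim N(0,K)$, when $\gamma_1/\gamma_n$ is bounded.

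\section{Main result}\label{sec:3}
Subsection \ref{sec:3.1} locates the threshold, and Subsection \ref{sec:3.2} computes the estimation error on both sides of it.

\subsection{Directional bias}\label{sec:3.1}
The first theorem restricts only the off-diagonal entries of one row.

\begin{theorem}[Directional bias for every Gram matrix]\label{thm:1}
Let $\eta$ be moderate.
\begin{itemize}
\item[(a)] If $K$ is connected, then
\[
A\ge 1-\frac{2D}{\ell_1-2/\eta}.
\]
In particular, $A\ge1-2D/\delta$ for $\eta=2/\ell_2$.
\item[(b)] Run $k_1$ steps with step-size $\eta$ and then $k_2\ge0$ steps with a step-size $0<\eta'\le1/\ell_1$, and let $\Phi$ be the product of the update matrices.
Let $N$ and $N'$ count the draws of example $1$ in the two stages.
With $q=1-\eta\ell_1$, $q'=1-\eta'\ell_1$ and $\theta=1-q^{-2}$,
\[
\Big(E\big\|q^{-N}\Phi-(q')^{N'}\be_1\be_1^T\big\|_F^2\Big)^{1/2}
\le\Big(ne^{-\theta k_1/n}+\frac{4\eta Dk_1}{n}\Big)^{1/2}+2\Big(\frac D{\ell_1}\Big)^{1/2}.
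\]
\end{itemize}
\end{theorem}

\begin{note}
The condition $\delta>2D$ reads
\[
\lambda_1^2-D_1>\lambda_j^2+D_j\quad\text{for all }j\ge2 .
\]
It is a Gershgorin separation in which the entries are squared.
If the off-diagonal entries are bounded by $\tau$, a gap of $2n\tau^2$ between the two largest squared diagonal entries implies it.
\end{note}

\begin{note}\label{note:traj}
For $k_1=\lceil2\theta^{-1}n\log n\rceil$, the square of the bound in (b) is $O(n^{-1}+\eta D\theta^{-1}\log n)$.
Suppose this tends to zero and the start is generic.
Then $q^{-N}\bb_{k_1}$ differs from $(\be_1^T\bb_0)\be_1$ by a negligible vector.
Also $\sin^2(\be_1,\bK_1)=D/\ell_1\to0$, so $\cos^2(\bb_{k_1},\bK_1)\to1$ in probability.
The second stage preserves this direction as long as $(q')^{N'}$ remains large compared with the bound.
\end{note}

The proof is in Appendix \ref{app:1}.
The next theorem shows that $1-2D/\delta$ is the true value of the alignment.

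\begin{theorem}[Threshold for a nearly diagonal Gram matrix]\label{thm:2}
Let Assumption \ref{ass:1} hold and let $\eta\ell_1=2+O(D)$, which is true of every moderate step-size.
\begin{itemize}
\item[(a)] For every start and every $t=t_n$ with $Dt/n\to\infty$,
\[
\cos^2(\bb_t,\bK_1)\le(1-2/\xi_+)_++o_P(1),
\]
where the first term on the right is $0$ if $\xi_+\le2$.
\item[(b)] If $\xi_->2$, the start is generic, $Dt/n\ge(\log n)/(\xi_--2)$ and $(\kappa+\varepsilon^2)Dt/n\to0$, then
\[
\cos^2(\bb_t,\bK_1)\ge1-2/\xi_--o_P(1).
\]
\end{itemize}
In particular, if $\xi_-=\xi_+$, the squared cosine is $(1-2D/\delta)_++o_P(1)$ at these times.
\end{theorem}

\begin{note}
Times as in (b) exist whenever $(\kappa+\varepsilon^2)\log n\to0$.
The formula can be read as follows.
In $n$ steps, the squared error along $\bK_1$ gains a fraction $4\delta$ relative to the rest, and it loses a fraction $8D$ to the other examples.
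What is lost is spread too thinly to return.
The constant $2$ in Theorem \ref{thm:1}(a) is sharp as well (Remark \ref{note:sharp}).
\end{note}

\begin{note}
If the diagonal of $K$ is constant, then $\ell_1-\ell_j=D-D_j\le D$, and we may take $\xi_+=1$.
This is the case for all the kernels in Appendix B of \cite{luo}, where the data have unit norm.
Moderate step-sizes typically exist for such kernels, because the row norms differ.
Under Assumption \ref{ass:1}, however, none of them produces a bias towards the unstable example.
\end{note}

The proof is in Appendix \ref{app:2}.
We now drop diagonal dominance.
Under Assumption \ref{ass:2}, let the step-sizes converge to $\eta>0$.
For $z>z_-:=-2\eta\gamma_-^2$ define
\[
R(z)=\iint\frac{gg'}{g+g'+z}\,d\nu\,d\nu,\qquad
\beta_\nu(z)=\int\frac{g^2}{2g+z}\,d\nu,\qquad
\beta_\sigma(z)=\int\frac{g^2}{2g+z}\,d\sigma .
\]
These functions decrease strictly to $0$.
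Put
\[
z_0=\inf\{z>z_-:\beta_\sigma(z)<1\},\qquad R_0=\lim_{z\downarrow z_0}R(z).
\]
If $R_0<1$, let $z_*=z_0$ and $\pi=0$.
If $R_0>1$, let $z_*>z_0$ be the root of $R(z)=1$ and let
\[
\pi=\frac{1-\beta_\sigma(z_*)}{\beta_\nu(z_*)-\beta_\sigma(z_*)} .
\]
Whenever $z_*>z_-$, define the measure
\[
d\chi=\frac{g^2}{2g+z_*}\,\big(\pi\,d\nu+(1-\pi)\,d\sigma\big).
\]

\begin{theorem}[Threshold without diagonal dominance]\label{thm:3}
Let Assumption \ref{ass:2} hold.
If $R_0<1$, then $\pi_1\to0$ and $A\to0$.
If $R_0>1$, then
\[
\pi_1\to\pi>0,\qquad A\to\frac{\pi}{\int\gamma^2d\nu\,\int\gamma^{-2}d\chi}>0 .
\]
\end{theorem}

\begin{note}\label{note:top}
For $\eta=2/\int\gamma^2d\sigma$, the limit of the largest moderate step-size, we have $z_0=0$.
The condition $R_0>1$ then compares a harmonic mean with an arithmetic mean:
\[
\iint\frac{2\gamma^2\gamma'^2}{\gamma^2+\gamma'^2}\,d\nu\,d\nu>\int\gamma^2d\sigma .
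\]
The Cauchy--Schwarz inequality and $\gamma^2+\gamma'^2\ge2\gamma\gamma'$ give
\begin{equation}\label{eq:sandwich}
\frac{(\int\gamma\,d\nu)^4}{\int\gamma^2d\nu\int\gamma^2d\sigma}\le R_0\le\frac{(\int\gamma\,d\nu)^2}{\int\gamma^2d\sigma}.
\end{equation}
A constant diagonal means $\int\gamma\,d\nu=\int\gamma\,d\sigma$.
It therefore gives $R_0<1$ here too, unless $\nu$ and $\sigma$ are both point masses.
\end{note}

The proof is in Appendix \ref{app:3}.

\subsection{Effect of directional bias}\label{sec:3.2}
As in \cite{luo}, the estimation error is the squared Hilbert norm $\Delta=\bb^TK\bb$, and estimators are compared at equal training loss.
The relevant quantity is thus $\Delta/\|K\bb\|^2$.
Its best value is $1/\gamma_1$.
Gradient Descent (GD) with a small step-size tends to the worst value $1/\gamma_n$, unless it starts orthogonally to the bottom eigenspace \cite{luo}.

\begin{theorem}[Generalization performance]\label{thm:4}
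Let Assumption \ref{ass:2} hold, with $R_0\ne1$ and $z_*>z_-$.
Then $\chi$ is a probability measure, and for every continuous $f$ on $(0,\infty)$,
\[
\lim_{n\to\infty}\lim_{t\to\infty}\frac{E[(K\bb_t)^Tf(K)K\bb_t]}{E\|K\bb_t\|^2}=\int f\,d\chi .
\]
In particular, $E\Delta/E\|K\bb_t\|^2$ has the limit $\int\gamma^{-1}d\chi$.
If moreover $\nu$ and $\sigma$ have no atoms, then
\[
\max_{\bw}\lim_{t\to\infty}\frac{E(\bw^T\bb_t)^2}{E\|\bb_t\|^2}\to0,
\]
where $\bw$ ranges over the unit eigenvectors of $K$.
\end{theorem}

\begin{note}
If $\chi$ is not a point mass, then SGD is strictly better than GD and strictly worse than the optimum, on both sides of the threshold.
Below the threshold, at the step-size of Remark \ref{note:top}, the limit is $\int\gamma\,d\sigma/\int\gamma^2d\sigma$, which is the value for an isotropic error.
The advantage over GD therefore survives the loss of the directional bias.
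\end{note}

The proof is in Appendix \ref{app:4}.

\section{Case Study}\label{sec:4}
We work out one model analytically.
Take the bilinear kernel, as in Proposition 1 of \cite{luo}, and let $\bm x_1,\dots,\bm x_n\in\mathbb R^d$ have independent uniform directions.
Let $\|\bm x_1\|^2=\lambda>1$, let all other norms be $1$, and use $\eta=2/\ell_2$.
Write $\varphi=n/d$.
All limits are in probability as $n\to\infty$.

\begin{corollary}\label{cor:1}
\leavevmode
\begin{itemize}
\item[(a)] Let $\lambda$ be fixed and let $\varphi$ tend to a limit in $(0,1)$, also denoted $\varphi$.
If $\lambda<\sqrt{1+\varphi}$, then $A\to0$.
If $\lambda\ge1+\varphi$, then $A$ has a positive limit.
If $1+\varphi\le\lambda\le1+\sqrt\varphi$, the mean-square alignment with every eigenvector nevertheless tends to $0$.
\item[(b)] Let $\varphi\log n\to0$ and $\lambda=1+h\varphi$ with $h>0$ fixed.
From a generic start, at $t=\lceil Cd\log n\rceil$ with a large enough constant $C=C(h)$,
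\[
\cos^2(\bb_t,\bK_1)\to(1-1/h)_+ .
\]
\item[(c)] Let $\varphi\log n\ll\lambda-1\ll\sqrt\varphi$.
From a generic start, at the time $k_1$ of Remark \ref{note:traj},
\[
\cos^2(\bb_{k_1},\bK_1)\to1,\qquad \max_{\bw}\cos^2(\bb_{k_1},\bw)\to0,
\]
where $\bw$ ranges over the eigenvectors of $K$.
\end{itemize}
\end{corollary}

The proof is in Appendix \ref{app:5}.
In this model $\tau$ is at least of order $d^{-1/2}$, so the hypotheses of \cite{luo} need $d\gg n^2$ and $\lambda-1\gtrsim\sqrt\varphi$.
The corollary shows that a dimension proportional to $n$ and a gap $\lambda-1\ge\varphi$ suffice in mean square.
It does not contradict \cite{luo}, whose hypotheses exclude the range in which the row and the eigenvector differ.

\section{Discussion and Further Work}\label{sec:5}
The moderate step-size selects a training example.
It selects the top eigenvector when that example also produces one, which takes a larger gap.

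\textbf{Implication to the SGD scheme}:
Making one example unstable is not enough to create a bias towards it.
In the regime of Theorem \ref{thm:2}, the outcome is decided by $\delta/D$, and tuning the step-size within the moderate range does not change it.

\textbf{Implication to deep learning}:
SGD on a linear model in feature space, including the linearization of a network at an interpolating minimum, follows the same recursion with $K$ replaced by the square root of the Gram matrix of the features.
Our theorems apply to that matrix.
We make no claim about the nonlinear dynamics.

\textbf{Limitations}:
Theorems \ref{thm:3} and \ref{thm:4} concern second moments.
When the gap is of order one, these can be dominated by rare trajectories, and we have not determined the threshold for a typical trajectory.
The lower bound in Theorem \ref{thm:2} is proved on a finite time window.
The sharp results concern one exceptional example and the first stage of the scheme, while annealing is covered only by Theorem \ref{thm:1}(b).

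\appendix

\section{Lemmas}\label{app:0}
This section fixes notation and proves two lemmas on the second moment.
Put
\[
\ba_i=\sqrt\eta\,\bK_i,\qquad P_i=\ba_i\ba_i^T,\qquad G=\sum_iP_i=\eta K^2,\qquad \omega_i=\eta\ell_i,\qquad \bu=\bK_1/\|\bK_1\| .
\]
Let $\nu_i$ be the spectral measure of $K$ at $\be_i$, so that $f(K)_{ii}=\int f\,d\nu_i$.
One step changes the squared norm according to
\begin{equation}\label{eq:energy}
\|M_i\bb\|^2=\|\bb\|^2+(\omega_i-2)(\ba_i^T\bb)^2 .
\end{equation}
We equip the symmetric matrices with the inner product $\langle X,Y\rangle=\tr XY$ and define the self-adjoint operators
\[
\cA X=GX+XG,\qquad \cL X=-\cA X+\sum_i\langle P_i,X\rangle P_i,\qquad
\cT X=\frac1n\sum_iM_iXM_i=X+\frac1n\cL X .
\]
Then $\Sigma_t=E\bb_t\bb_t^T$ equals $\cT^t\Sigma_0$.
Let $\rho$ be the largest eigenvalue of $\cL$.

The first lemma is a case of the Perron--Frobenius theory of positive maps \cite{evans}; see also \cite{mulayoff}.

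\begin{lemma}[Limit of the second moment]\label{lem:pf}
The norm of $\cT$ is $1+\rho/n$.
If $K$ is connected and $\omega_n<n$, there is $S\succ0$ with $\cL S=\rho S$ such that $\Sigma_t/\tr\Sigma_t\to S/\tr S$ for every start.
\end{lemma}
\begin{proof}
Let $r$ be the norm of $\cT$.
Split $X=X_+-X_-$ into its positive and negative parts, and let $|X|=X_++X_-$.
The numbers
\[
c_1=\langle X_+,\cT X_+\rangle+\langle X_-,\cT X_-\rangle,\qquad c_2=2\langle X_+,\cT X_-\rangle
\]
are nonnegative, $\langle X,\cT X\rangle=c_1-c_2$, and $\langle|X|,\cT|X|\rangle=c_1+c_2$.
Hence $\cT X=\pm rX$ implies $\cT|X|=r|X|$, and $r=1+\rho/n$.

Let $S\succeq0$ be nonzero with $\cT S=rS$.
Since $M_iSM_i\preceq nrS$, the range of $S$ is invariant under each $M_i$, hence under each $P_i$.
It therefore contains some $\ba_i$, and with it every $\ba_j$ such that $G_{ij}\ne0$.
The matrix $G$ is connected because its square root is.
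So $S\succ0$.

If $\cT X=rX$, then $X_\pm=(|X|\pm X)/2$ are each zero or definite.
Thus a nonzero $X$ has nonzero trace, and $r$ is a simple eigenvalue.
If $\cT X=-rX$ with $X\ne0$, then $|X|\succ0$ and $c_1=0$.
The ranges of $X_+$ and $X_-$ then decompose $\mathbb R^n$, and $M_n$ has zero diagonal blocks in this decomposition.
This contradicts $\tr M_n=n-\omega_n>0$.
So all other eigenvalues have modulus less than $r$, and the claim follows from $\langle\Sigma_0,S\rangle>0$.
\end{proof}

Whenever $S$ is used, we normalize it by $\tr GS=1$ and put $m_i=\ba_i^TS\ba_i$.
Then $\sum_im_i=1$, and
\begin{equation}\label{eq:balance}
\pi_1=m_1,\qquad A=\frac{m_1}{\omega_1\tr S},\qquad \rho\tr S=\sum_i(\omega_i-2)m_i .
\end{equation}
The last identity is the trace of $\cL S=\rho S$.

For $z>-2\eta\gamma_n^2$ the operator $z+\cA$ is positive definite, with inverse $X\mapsto\int_0^\infty e^{-zs}e^{-sG}Xe^{-sG}ds$.
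Define the $n\times n$ matrix
\begin{equation}\label{eq:H}
H_{ij}(z)=\langle P_i,(z+\cA)^{-1}P_j\rangle=\int_0^\infty e^{-zs}\big[(Ge^{-sG})_{ij}\big]^2ds .
\end{equation}
It is positive semidefinite, its entries are nonnegative, and
\begin{equation}\label{eq:Hsums}
H_{11}(z)=\iint\frac{gg'}{g+g'+z}\,d\nu_1\,d\nu_1,\qquad
\sum_jH_{ij}(z)=\int\frac{g^2}{2g+z}\,d\nu_i .
\end{equation}
The next lemma is the Birman--Schwinger principle for $\cL$.

\begin{lemma}[Reduction to the examples]\label{lem:bs}
We have $\rho>-2\eta\gamma_n^2$.
For $z>-2\eta\gamma_n^2$, we have $\rho\le z$ if and only if $\|H(z)\|_2\le1$.
When Lemma \ref{lem:pf} provides $S$,
\begin{equation}\label{eq:S}
S=\sum_jm_j(\rho+\cA)^{-1}P_j,\qquad \bm m=H(\rho)\bm m .
\end{equation}
\end{lemma}
\begin{proof}
For a unit bottom eigenvector $\bw$ of $K$, we have $\rho\ge\langle\bw\bw^T,\cL\bw\bw^T\rangle=-2\eta\gamma_n^2+\sum_i(\ba_i^T\bw)^4$.
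Let $U\bm c=\sum_ic_iP_i$.
Then $z-\cL=(z+\cA)-UU^*$ is positive semidefinite if and only if $U^*(z+\cA)^{-1}U=H(z)$ has norm at most $1$.
Finally, $\cL S=\rho S$ reads $(\rho+\cA)S=U\bm m$, with $\bm m=U^*S$.
\end{proof}

\section{Directional bias for every Gram matrix}\label{app:1}
This section proves Theorem \ref{thm:1}.

\textbf{Part (a).}
Test $\cL$ on $\be_1\be_1^T$.
Since $\lambda_1^4=(\ell_1-D)^2\ge\ell_1(\ell_1-2D)$,
\[
\rho\ge-2\omega_1+\eta^2\sum_iK_{1i}^4\ge\omega_1(\omega_1-2-2\eta D).
\]
As $\omega_j\le2$ for $j\ge2$, the identities \eqref{eq:balance} give $\rho\le\omega_1(\omega_1-2)A$.
Dividing proves the claim.

\textbf{Part (b), first stage.}
Let $Q=I-\bu\bu^T$, so that $\|Q\be_1\|^2=D/\ell_1$.
Replace $M_1$ by $M_1/q=\bu\bu^T+q^{-1}Q$ and keep the other $M_i$.
All the matrices are now symmetric contractions.
Let $\tilde\Phi_t$ be the product of the first $t$ of them.
Since $\|\bu^T\tilde\Phi_t\|\le1$, a draw of example $1$ lowers $\|\tilde\Phi_t\|_F^2$ by
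\[
\theta\|Q\tilde\Phi_t\|_F^2\ge\theta(\|\tilde\Phi_t\|_F^2-1),
\]
and no other draw raises it.
Hence $E\|\tilde\Phi_t\|_F^2-1\le(n-1)(1-\theta/n)^t$.

The average $B$ of the $n$ contractions is symmetric with spectrum in $[-1,1]$, and $E\tilde\Phi_t=B^t$.
Moreover,
\[
n(1-B_{11})=(1-q^{-1})\frac D{\ell_1}+\eta D=\eta D\Big(\frac1{\omega_1-1}+1\Big)\le2\eta D .
\]
Because $1-x^t\le t(1-x)$ on $[-1,1]$, we get $1-(B^t)_{11}\le2\eta Dt/n$.
Therefore
\begin{equation}\label{eq:stage1}
E\|\tilde\Phi_t-\be_1\be_1^T\|_F^2=E\|\tilde\Phi_t\|_F^2-1+2\big(1-(B^t)_{11}\big)\le ne^{-\theta t/n}+4\eta Dt/n .
\end{equation}

\textbf{Part (b), second stage.}
Let $M_i'=I-\ba_i'\ba_i'^T$ with $\ba_i'=\sqrt{\eta'}\bK_i$.
These matrices are contractions.
Let $\Psi_k$ be the product of the first $k$ of them, and let $N_k'$ count the draws of example $1$ among these.
At a draw of example $i$, the vector $\bm d_k=\Psi_k\be_1-(q')^{N_k'}\be_1$ is multiplied by $M_i'$ and then receives the input
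\[
(q')^{N_k'}(1-q')Q\be_1\quad\text{if }i=1,\qquad -(q')^{N_k'}(\ba_i'^T\be_1)\ba_i'\quad\text{if }i\ge2 .
\]
By linearity, $\bm d_k=\bm d_k^{(1)}+\bm d_k^{(2)}$, with one part driven by each kind of input.
Summing a geometric series gives $\|\bm d_k^{(1)}\|\le\|Q\be_1\|=(D/\ell_1)^{1/2}$.

For the second part and $i\ge2$, put $x=\ba_i'^T\bm d_k^{(2)}$ and $c=(q')^{N_k'}\ba_i'^T\be_1$.
Since $\|\ba_i'\|\le1$,
\[
\|\bm d_k^{(2)}-(x+c)\ba_i'\|^2\le\|\bm d_k^{(2)}\|^2-2x(x+c)+(x+c)^2\le\|\bm d_k^{(2)}\|^2+c^2 .
\]
Hence
\[
E\|\bm d_k^{(2)}\|^2\le\frac{\eta'D}n\sum_{j\ge0}E(q')^{2N_j'}=\frac{\eta'D}{1-q'^2}\le\frac D{\ell_1}.
\]
The theorem follows from \eqref{eq:stage1} and Minkowski's inequality, since
\[
q^{-N}\Phi-(q')^{N'}\be_1\be_1^T=\Psi_{k_2}(\tilde\Phi_{k_1}-\be_1\be_1^T)+\bm d_{k_2}\be_1^T. \tag*{\qed}
\]

\section{Threshold for a nearly diagonal Gram matrix}\label{app:2}
This section proves Theorem \ref{thm:2}, whose hypotheses are in force throughout.
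Lemma \ref{lem:J} constructs an exact martingale, and Lemma \ref{lem:block} uses it to follow the alignment over $O(n/D)$ steps.
Lemmas \ref{lem:rho} and \ref{lem:escape} show that a generic start escapes from zero alignment.

We have $\eta\to2$, $D\le\varepsilon^2$, $\|G-2I\|_2\to0$ and, uniformly in $i$, $\|\ba_i-\sqrt2\be_i\|\to0$ and $\omega_i=2+O(D)$.
In particular every $M_i$ is invertible, so $\bb_t\ne0$.
Let $\bk=(K-\lambda_1I)\be_1$ be the off-diagonal part of the first row.
Then $\|\bk\|^2=D$ and $\|(K-\lambda_1I)^2\be_1\|\le2\varepsilon\sqrt D$.

Each draw of example $1$ nearly flips the sign of the error along $\bK_1$, and we undo these flips.
Let $N_t$ count the draws of example $1$ before time $t$.
The vector $(-1)^{N_t}\bb_t$ is multiplied at each step by $I+Y_{i_t}$, where $Y_1=P_1-2I$ and $Y_j=-P_j$ for $j\ge2$.
Put
\[
J=\sum_iY_i=2P_1-2I-G .
\]

\begin{lemma}[An exact martingale]\label{lem:J}
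The top eigenvalue $\mu$ of $J$ and a corresponding unit eigenvector $\bv$ satisfy
\[
\mu=\omega_1-2-4D+o(D),\qquad\|\bv-\be_1\|=o(\sqrt D).
\]
The process $Z_t=(1+\mu/n)^{-t}(-1)^{N_t}\bv^T\bb_t$ is a martingale.
\end{lemma}
\begin{proof}
We have $J=-4(I-\be_1\be_1^T)+o(1)$ in operator norm, so $\mu=o(1)$.
Also
\[
J\be_1=(\eta\lambda_1^2-2)\be_1-\eta(K-\lambda_1I)^2\be_1 .
\]
Thus $J_{11}=\omega_1-2-2\eta D$, and the rest of the first column has norm $O(\varepsilon\sqrt D)$.
The last $n-1$ rows of $J\bv=\mu\bv$ give $\|\bv-\be_1\|=O(\varepsilon\sqrt D)$ for one choice of sign.
The first row then gives $\mu=J_{11}+O(\varepsilon^2D)$.
The martingale property follows from $E(I+Y_{i_t})=I+J/n$.
\end{proof}

Let $p_t=(\bv^T\bb_t)^2/\|\bb_t\|^2$.
It differs from $\cos^2(\bb_t,\bK_1)$ by $o(1)$, uniformly.
In \eqref{eq:energy}, write $\omega_j-2=(\omega_1-2)-\eta(\ell_1-\ell_j)$, and use
\[
\sum_i(\ba_i^T\bb_t)^2=(2+o(1))\|\bb_t\|^2,\qquad(\ba_1^T\bb_t)^2=(2p_t+o(1))\|\bb_t\|^2 .
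\]
With Lemma \ref{lem:J}, this yields
\begin{equation}\label{eq:drift}
\frac{E[\|\bb_{t+1}\|^2\mid\bb_t]}{\|\bb_t\|^2}=1+\frac1n\Big(2\mu-4D\big[\xi_t(1-p_t)-2\big]+o(D)\Big).
\end{equation}
Here $\xi_t\in[\xi_-,\xi_+]$ is determined by $\bb_t$, and the error term is uniform in $\bb_t$.

\begin{lemma}[One block of steps]\label{lem:block}
Fix $s>0$ and let $T=\lceil sn/D\rceil$.
Then
\[
p_t=(\sqrt{p_0}+r_t)^2\exp\Big\{\frac{4D}n\sum_{k<t}\big[\xi_k(1-p_k)-2\big]+r_t'\Big\},
\]
where $\max_{t\le T}(|r_t|+|r_t'|)\to0$ in probability, uniformly over deterministic starts $\bb_0\neq0$.
\end{lemma}
\begin{proof}
Take $\|\bb_0\|=1$.
By \eqref{eq:drift}, $E\|\bb_t\|^2=O(1)$ for $t\le T$.

\emph{The numerator.}
For $j\ge2$ we have $|\ba_j^T\bv|\le\sqrt\eta|K_{1j}|+\|\ba_j\|\|\bv-\be_1\|=o(\sqrt D)$, uniformly in $j$.
Moreover,
\[
Y_1\bv=(\eta\lambda_1^2-2)\be_1+\eta\lambda_1\bk+o(\sqrt D)=2\bk+o(\sqrt D).
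\]
Hence, uniformly in $\bb$,
\[
\sum_i(\bv^TY_i\bb)^2=4(\bk^T\bb)^2+o(D)\|\bb\|^2 .
\]
Since $(1+\mu/n)^{-t}=O(1)$ and martingale increments are orthogonal,
\begin{equation}\label{eq:qv}
E(Z_T-Z_0)^2\le\frac Cn\sum_{t<T}E(\bk^T\bb_t)^2+o(1).
\end{equation}
To bound the sum, note that $\cA(\bk\bk^T)=4\bk\bk^T+o(D)$ in operator norm.
Also $\max_i(\ba_i^T\bk)^2=o(D)$, because $\kappa\to0$.
Pairing $\Sigma_{t+1}-\Sigma_t=\cL\Sigma_t/n$ with $\bk\bk^T$ therefore gives
\[
E(\bk^T\bb_{t+1})^2-E(\bk^T\bb_t)^2=\frac1n\Big(-4E(\bk^T\bb_t)^2+o(D)\Big).
\]
Summing over $t<T$, we obtain $\frac4n\sum_{t<T}E(\bk^T\bb_t)^2\le D+o(D)T/n=o(1)$.
By \eqref{eq:qv} and Doob's inequality, $\max_{t\le T}|Z_t-Z_0|\to0$ in probability.
So
\[
(\bv^T\bb_t)^2=(\sqrt{p_0}+r_t)^2e^{2\mu t/n+o(1)} .
\]

\emph{The denominator.}
Let $y_t=\|\bb_{t+1}\|^2/\|\bb_t\|^2-1$.
By \eqref{eq:energy}, $|y_t|=O(D)$ and $E[y_t^2\mid\bb_t]=O(D^2/n)$.
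Thus $\log(1+y_t)$ has conditional mean $E[y_t\mid\bb_t]+O(D^2/n)$ and conditional variance $O(D^2/n)$.
As $TD^2/n\to0$, Doob's inequality gives
\[
\log\|\bb_t\|^2=\sum_{k<t}E[y_k\mid\bb_k]+o_P(1),
\]
uniformly in $t\le T$.
Insert \eqref{eq:drift} and take the ratio.
\end{proof}

\begin{lemma}[Growth of the second moment]\label{lem:rho}
If $\xi_->2$, there is a constant $C_1>0$ such that $\rho\le\bar z:=2\mu+C_1D(\kappa+\varepsilon^2)$ for large $n$.
\end{lemma}
\begin{proof}
We estimate the blocks of $H(\bar z)$ and apply Lemma \ref{lem:bs}.

\emph{The corner.}
The equation $J\bv=\mu\bv$ gives $2\ba_1^T(G+(2+\mu)I)^{-1}\ba_1=1$.
With $y=g+\mu$, this is $\int2g/(y+2)\,d\nu_1=1$.
Square this identity and subtract it from the first formula in \eqref{eq:Hsums}.
Since $(y+2)(y'+2)-4(y+y')=(y-2)(y'-2)$,
\[
H_{11}(2\mu)-1=\iint(y-2)(y'-2)\psi(y,y')\,d\nu_1\,d\nu_1,\qquad
\psi=\frac{(y-\mu)(y'-\mu)}{(y+y')(y+2)(y'+2)} .
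\]
The measure $\nu_1$ has mean $\lambda_1$ and variance $D$, so $\int(y-2)\,d\nu_1$ and $\int(y-2)^2d\nu_1$ are both $O(D)$.
On its support $y$ is near $2$, where $\psi$ is smooth and
\[
\psi(y,y')=\psi(2,2)+[\psi(y,2)-\psi(2,2)]+[\psi(2,y')-\psi(2,2)]+O(|y-2||y'-2|).
\]
Each of the four terms contributes $O(D^2)$.
Since $H_{11}'(z)=-1/4+o(1)$ for $z=o(1)$,
\[
1-H_{11}(\bar z)\ge\tfrac15C_1D(\kappa+\varepsilon^2)-O(D^2).
\]

\emph{The lower block.}
For $j\ge2$, the $j$th row sum of $H(\bar z)$ is $\omega_j/2-\bar z/4+O(D^2)$ by \eqref{eq:Hsums}.
By Lemma \ref{lem:J} it equals $1-(\omega_1-\omega_j)/2+2D+o(D)$.
So the lower block $H^\circ$ satisfies
\[
1-\|H^\circ\|_2\ge(\xi_--2)D+o(D).
\]

\emph{The first row.}
The function $f_s(\gamma)=\eta\gamma^2e^{-s\eta\gamma^2}$ has its first two derivatives bounded by $Ce^{-s}$ on $[1-\varepsilon,1+\varepsilon]$.
Taylor's formula at $\lambda_1$ gives
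\[
\|f_s(K)\be_1-f_s(\lambda_1)\be_1-f_s'(\lambda_1)\bk\|\le Ce^{-s}\varepsilon\sqrt D .
\]
By \eqref{eq:H}, $\max_{j\ge2}H_{1j}\le CD(\kappa+\varepsilon^2)$ and $\sum_{j\ge2}H_{1j}\le CD$.
Hence $\sum_{j\ge2}H_{1j}^2\le CD^2(\kappa+\varepsilon^2)$, where $C$ does not depend on $C_1$.

Recall that $D\le\varepsilon^2$.
For $C_1$ large, both factors of $(1-H_{11})(1-\|H^\circ\|_2)$ are positive, and their product exceeds $\sum_{j\ge2}H_{1j}^2$.
Taking a Schur complement gives $H(\bar z)\preceq I$.
\end{proof}

\begin{lemma}[Escape from zero]\label{lem:escape}
In the setting of Theorem \ref{thm:2}(b), there is a constant $C$ such that, for every $c\in(0,1)$,
\[
\max_{t/2\le k\le t}P(p_k<c)\le Cc^{1/4}+o(1).
\]
\end{lemma}
\begin{proof}
Rescale so that $I\preceq\Sigma_0\preceq CI$.
Let $\Phi_k$ be the product of the first $k$ update matrices, and let $\Lambda_k=(1+\mu/n)^{2k}$.
The upper restriction on $t$ gives $(1+\bar z/n)^k\le(1+o(1))\Lambda_k$ for $k\le t$.

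The variable $(-1)^{N_k}\bv^T\Phi_k\bv$ has mean $\Lambda_k^{1/2}$.
By Lemmas \ref{lem:pf} and \ref{lem:rho}, its second moment is
\begin{equation}\label{eq:vv}
\langle\bv\bv^T,\cT^k\bv\bv^T\rangle\le(1+\bar z/n)^k .
\end{equation}
Chebyshev's inequality gives $(\bv^T\Phi_k\bv)^2/\Lambda_k\to1$ in probability.
Given $\Phi_k$, the variable $\bv^T\bb_k$ is centered Gaussian with variance at least $\|\Phi_k^T\bv\|^2\ge(\bv^T\Phi_k\bv)^2$.
Hence
\begin{equation}\label{eq:small}
P\big((\bv^T\bb_k)^2<\sqrt c\,\Lambda_k\big)\le Cc^{1/4}+o(1).
\end{equation}

Next let $\zeta=2\mu-3(\xi_--2)D$.
For every $X\succeq0$ and large $n$, \eqref{eq:drift} implies
\[
\tr\cT^{k+1}X\le(1+\zeta/n)\tr\cT^kX+\frac{4\xi_-D}n\,\langle\bv\bv^T,\cT^kX\rangle .
\]
Take $X=\bv\bv^T$.
By \eqref{eq:vv} and $\bar z-\zeta\ge3(\xi_--2)D$, iteration gives $\tr\cT^k\bv\bv^T\le C(1+\bar z/n)^k$.
Now take $X=I$.
By self-adjointness, $\langle\bv\bv^T,\cT^kI\rangle=\tr\cT^k\bv\bv^T$, so a second iteration gives
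\[
\tr\cT^kI\le n(1+\zeta/n)^k+C(1+\bar z/n)^k .
\]
For $k\ge t/2$, the first term is at most $ne^{-2(\xi_--2)Dk/n}\Lambda_k\le\Lambda_k$.
Thus $E\|\bb_k\|^2\le C\Lambda_k$, and $P(\|\bb_k\|^2>\Lambda_k/\sqrt c)\le C\sqrt c$.
Combine this with \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
If $p_0$ is bounded below by a positive constant, Lemma \ref{lem:block} gives, uniformly in $t_1\le t_2\le T$,
\begin{equation}\label{eq:logistic}
\log p_{t_2}-\log p_{t_1}=\frac{4D}n\sum_{t_1\le k<t_2}\big[\xi_k(1-p_k)-2\big]+o_P(1).
\end{equation}

(a) Fix $\bar p$ with $(1-2/\xi_+)_+<\bar p<1$.
While $p_k>\bar p$, the bracket is at most $-c$, where $c=2-\xi_+(1-\bar p)>0$.
Choose $s$ with $e^{-4cs}<\bar p$.
If $p_0\le\bar pe^{-4\xi_+s}$, Lemma \ref{lem:block} gives $p_T\le\bar p+o_P(1)$ directly.
Otherwise \eqref{eq:logistic} applies.
Since $p_0\le1$, it shows that $p_k\le\bar p$ for some $k\le T$, with probability tending to one.
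Applying \eqref{eq:logistic} from the last such $k$ gives $p_T\le\bar p+o_P(1)$.
This bound is uniform in the start, so we may apply it conditionally on $\bb_{t-T}$.
Finally let $\bar p$ decrease to $(1-2/\xi_+)_+$.

(b) Fix $0<\underline p<1-2/\xi_-$ and $c\in(0,1)$.
While $p_k<\underline p$, the bracket is at least $c'=\xi_-(1-\underline p)-2>0$.
Choose $s$ with $ce^{4c's}>1$.
If $p_0\ge c$, then \eqref{eq:logistic} shows that $p_k\ge\underline p$ for some $k\le T$, with probability tending to one.
Applying it from the last such $k$ gives $p_T\ge\underline p-o_P(1)$.
We use this conditionally on $\bb_{t-T}$.
For large $n$ we have $t-T\ge t/2$, so $P(p_{t-T}<c)\le Cc^{1/4}+o(1)$ by Lemma \ref{lem:escape}.
Let $c\to0$, and then let $\underline p$ increase to $1-2/\xi_-$.
\end{proof}

\begin{note}\label{note:sharp}
Let $K$ be connected, $\xi_-=\xi_+=\xi>2$ and $\eta=2/\ell_2$.
Then $\omega_1-2=(2\xi+o(1))D$, and $\omega_j-2=o(D)$ for $j\ge2$.
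By \eqref{eq:balance} and Lemma \ref{lem:rho},
\[
A=\frac{\rho+o(D)}{\omega_1(\omega_1-2)}\le1-\frac2\xi+o(1).
\]
This matches Theorem \ref{thm:1}(a).
\end{note}

\section{Threshold without diagonal dominance}\label{app:3}
This section proves Theorem \ref{thm:3}.
By polynomial approximation, the three limits in Assumption \ref{ass:2} hold for all continuous functions of $K$.

\textbf{The growth rate.}
Fix $z>z_-$.
By \eqref{eq:Hsums}, $H_{11}(z)\to R(z)$, the first row sum of $H(z)$ tends to $\beta_\nu(z)$, and the other row sums tend uniformly to $\beta_\sigma(z)$.
These limits are locally uniform in $z$, and they show that $\beta_\nu\ge R$.
Dominated convergence in \eqref{eq:H} gives $\max_{j\ge2}H_{1j}(z)\to0$, and hence $\sum_{j\ge2}H_{1j}(z)^2\to0$.
The lower block is symmetric and nonnegative, so its norm lies between its smallest and largest row sums.
Therefore
\[
\|H(z)\|_2\to\max\{R(z),\beta_\sigma(z)\}.
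\]
This limit is less than $1$ for $z>z_*$ and greater than $1$ for $z_-<z<z_*$.
Lemma \ref{lem:bs}, including the bound $\rho>-2\eta\gamma_n^2$, now gives $\rho\to z_*$.

\textbf{Above the threshold.}
Here $z_*>z_0\ge z_-$ and $\beta_\nu(z_*)\ge R(z_*)=1>\beta_\sigma(z_*)$.
Summing the coordinates of $\bm m=H(\rho)\bm m$ gives
\[
1=m_1\beta_\nu(z_*)+(1-m_1)\beta_\sigma(z_*)+o(1).
\]
So $\pi_1=m_1\to\pi\in(0,1]$.
By \eqref{eq:S}, for every continuous $f$,
\begin{equation}\label{eq:profile}
\tr\big(f(K)GS\big)=\sum_jm_j\int\frac{f(\gamma)g^2}{2g+\rho}\,d\nu_j\to\int f\,d\chi .
\end{equation}
The choice $f=\gamma^{-2}$ gives $\eta\tr S\to\int\gamma^{-2}d\chi$, and \eqref{eq:balance} gives the limit of $A$.

\textbf{Below the threshold.}
Fix $z>z_0$, so that $z>\rho$ for large $n$.
Pair the identity $(z+\cA)S=\sum_jm_jP_j+(z-\rho)S$ with $X=(z+\cA)^{-1}P_1$:
\[
m_1=\sum_jH_{1j}(z)m_j+(z-\rho)\langle X,S\rangle .
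\]
We have $\|S\|_F\le\tr S\le1/(\eta\gamma_n^2)$.
Since $z+\cA\succeq z+2\eta\gamma_n^2>z-\rho$, we also have $\|X\|_F^2\le H_{11}(z)/(z-\rho)$.
Thus
\[
(1-H_{11}(z))\,m_1\le\max_{j\ge2}H_{1j}(z)+\frac{\sqrt{(z-\rho)H_{11}(z)}}{\eta\gamma_n^2}.
\]
Letting $n\to\infty$ yields $(1-R_0)\limsup m_1\le\sqrt{z-z_0}/(\eta\gamma_-^2)$.
Letting $z\downarrow z_0$ shows that $m_1\to0$.
Since $\tr S\ge1/(\eta\gamma_1^2)$, also $A\to0$. \qed

\section{Effect of directional bias}\label{app:4}
This section proves Theorem \ref{thm:4}.
By Lemma \ref{lem:pf}, the limit in $t$ of the first ratio is $\tr(f(K)GS)$.
The convergence \eqref{eq:profile} uses only $\rho\to z_*>z_-$ and $m_1\to\pi$, so it holds on both sides of the threshold.
The choice $f=1$ shows that $\chi$ has mass one, and $f=\gamma^{-1}$ gives the estimation error.

For a unit eigenvector $\bw$ with eigenvalue $\gamma$, \eqref{eq:S} gives
\[
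\bw^TS\bw=\frac g{2g+\rho}\sum_jm_jw_j^2\le C\max_j\nu_j(\{\gamma\}).
\]
Along any choice of indices $j=j_n$, every weak limit point of $\nu_j$ is $\nu$ or $\sigma$.
If these have no atoms, the largest atom among $\nu_1,\dots,\nu_n$ tends to zero.
As $\tr S$ is bounded below, the last claim follows. \qed

\section{Case study}\label{app:5}
This section proves Corollary \ref{cor:1}.
Generate the directions by normalizing independent vectors $\bm z_j\sim N(0,I_d/d)$.
Let $W=(\bm z_i^T\bm z_j)_{i,j}$ and $\tilde K=\Lambda^{1/2}W\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\lambda,1,\dots,1)$.
Standard concentration bounds \cite{vershynin} give
\[
\|W-I\|_2=O_P(\sqrt\varphi),\qquad \|K-\tilde K\|_2=O_P\big(\sqrt{(\log n)/d}\big).
\]
Almost surely $K$ is positive definite and connected.
We apply the theorems conditionally on the data, along subsequences on which the limits below hold almost surely.

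\textbf{Part (a).}
We use two known results.
First, the empirical spectral distribution of $W$ converges to the Marchenko--Pastur law $\sigma$, and the extreme eigenvalues converge to its edges $(1\pm\sqrt\varphi)^2$ \cite{baisilv}.
This law has no atoms, and its first two moments are $1$ and $1+\varphi$.
Second, the spectral measure of $\tilde K$ at $\be_1$ converges in probability to a law $\nu$, which has no atoms if $1<\lambda\le1+\sqrt\varphi$ \cite[Proposition 4]{noiry}.
The first two moments of $\nu$ are the limits of $K_{11}$ and $\ell_1$, namely $\lambda$ and $\lambda^2+\varphi\lambda$.

The matrix $\tilde K$ has bounded norm, the same limiting spectral distribution as $W$, and a smallest eigenvalue at least that of $W$.
So $\gamma_n\to(1-\sqrt\varphi)^2$.
The law of $\tilde K$ is invariant under conjugation by orthogonal matrices that fix $\be_1$.
Conjugate by a uniformly random such matrix, and apply concentration on the sphere with a union bound.
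For each $k$, uniformly in $j\ge2$, the entry $(\tilde K^k)_{1j}$ is $O_P(\sqrt{(\log n)/n})$.
The entry $(\tilde K^k)_{jj}$ is within the same distance of the normalized trace of the lower block of $\tilde K^k$.
This verifies Assumption \ref{ass:2}.

Since $\eta\to2/(1+\varphi)$, we have $z_0=0>z_-$, and \eqref{eq:sandwich} becomes
\[
\frac{\lambda^3}{(1+\varphi)(\lambda+\varphi)}\le R_0\le\frac{\lambda^2}{1+\varphi}.
\]
The left side increases with $\lambda$, and at $\lambda=1+\varphi$ it equals $(1+\varphi)^2/(1+2\varphi)>1$.
Theorems \ref{thm:3} and \ref{thm:4} give the claims.

\textbf{Part (b).}
Given one direction, its squared inner products with the other directions are independent and subexponential, with mean $1/d$.
Bernstein's inequality and a union bound give $D_j=(1+o_P(1))\varphi$ uniformly in $j$, and $\kappa=O_P((\log n)/n)$.
Also $\varepsilon^2=O_P(\varphi)$.
Hence $(\ell_1-\ell_j)/D\to2h$ uniformly in $j\ge2$, and Assumption \ref{ass:1} holds with $\xi_\pm=2h$.
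At the stated time, $Dt/n=(C+o_P(1))\log n$ and $(\kappa+\varepsilon^2)\log n\to0$.
Theorem \ref{thm:2} applies, with $C>1/(2h-2)$ if $h>1$ and with any $C>0$ otherwise.

\textbf{Part (c).}
The hypothesis forces $\varphi\to0$.
The estimates of part (b) give $D=(1+o_P(1))\varphi$ and $\delta=(2+o_P(1))(\lambda-1)$.
So $\theta$ is of order $\lambda-1$, and $\eta D\theta^{-1}\log n\to0$.
By Remark \ref{note:traj}, $\bb_{k_1}$ aligns with $\bK_1$ and with $\be_1$.

It remains to show that $\be_1$ is asymptotically orthogonal to every eigenvector.
The empirical spectral distribution of $(W-I)/\sqrt\varphi$ converges to the semicircle law \cite{baiyin}.
By orthogonal invariance, so does its spectral measure at $\be_1$.
Since $\|K-W\|_2=o_P(\sqrt\varphi)$, the same is true of $(K-I)/\sqrt\varphi$.
The semicircle law has no atoms, so $\max_{\bw}(\bw^T\be_1)^2\to0$ over the unit eigenvectors of $K$. \qed

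\end{document}
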